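\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\cv}[1]{#1\breve{\ }}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\ep}{\varepsilon}

\title[Qualitative representability is NP-complete]{A short proof that
qualitative representability of finite atom structures is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A qualitative representation of a finite non-associative algebra must exhibit
every triangle that the composition table allows, and no others. Hirsch,
Jackson and Kowalski proved that it is {\bf NP-complete} to decide, given the
atom structure of such an algebra, whether a qualitative representation exists.
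We give a shorter proof. The hardness argument uses one network, whose nodes
are the vertices of a graph together with four functions on them: the identity
and the three cyclic shifts of a $3$-colouring. The same reduction proves their
{\bf NP}-completeness theorem for feeble representations, which originally
needed a separate construction. It also shows that both problems remain
{\bf NP-complete} when the identity is an atom and all atoms are self-converse.
\end{abstract}

\maketitle

\section{Introduction}

A calculus for reasoning about time or space is usually specified by a
composition table, which lists the ways in which three objects may be related
to each other. For the relations $=,<,>$ between time points, a chain of three
points displays every configuration in the table and nothing else. Such a model
is a \emph{qualitative representation}. A chain of two points uses all three
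relations and violates nothing in the table, but it does not display the
configuration $x<y<z$. It is only a \emph{feeble representation}.

How hard is it to tell whether a given table has a model of either kind?
Hirsch, Jackson and Kowalski showed that both questions are
{\bf NP-complete} for finite atom structures \cite[Theorems~14 and~18]{HJK}.
We reprove these results as Theorems~\ref{thm:qual} and~\ref{thm:feeble}. The
only result we assume is that deciding whether a finite graph has a proper
vertex $3$-colouring is {\bf NP-complete} \cite{GJS}.

The difficulty in a reduction from $3$-colourability is that the table has to
be written down without knowing a colouring, and yet must list \emph{exactly}
the triangles of a representation built from one. We deal with this by putting
all three shifts $f,f+1,f+2$ of a colouring $f\colon V\to\Z_3$ into the
representation. Every vertex then receives every colour, and every edge
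receives every pair of distinct colours, whatever $f$ may be.

\subsection{Historical remarks}
The proof of \cite[Theorem~14]{HJK}, the only earlier proof we know, also
starts from $3$-colourability. It adds a universal vertex and passes to
$4$-colourings, introduces an atom for each directed edge, and limits the
number of colours by means of an auxiliary relation algebra whose
representations have at most four points. The table is specified by forbidding
the Peircean transforms of eight families of triples, and one must then check
that every remaining triple is witnessed. Feeble representations are treated
by a second reduction, from the Monochromatic Triangle problem, with seven
further families. The proof below needs no atoms for individual edges, no
auxiliary algebra and no directed labels. We list the permitted triangles, one
line for each kind of triangle in the intended representation, so the check
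that all are witnessed can be given in full in a few sentences.

Several ingredients are retained from \cite{HJK}: the argument for membership
in {\bf NP} (Lemmas~\ref{lem:lab} and~\ref{lem:small} are versions of their
Lemmas~11, 12 and~17), the padding by isolated vertices, the use of one node
whose edges name the vertices of the graph, and the parity argument that
splits a network in two. The reading of representations as edge-coloured
complete graphs, in Lemma~\ref{lem:sym}, is standard; see \cite{AJKK}.
Permuting the colours so that a local view reveals nothing about a
$3$-colouring is the idea behind the zero-knowledge proof of Goldreich, Micali
and Wigderson \cite{GMW}. Gottlob \cite{Got} likewise introduces symmetry on
purpose, to prove hardness results for minimal constraint networks.

\subsection{Notation}
We write $\wp(X)$ for the power set of $X$, $\Id_D$ for the identity relation
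on $D$, and $\circ$ for composition of binary relations. The multiset with
members $a,b,c$ is written $[a,b,c]$. A \emph{$3$-colouring} of a simple graph
with vertex set $V$ is a map $V\to\Z_3$ taking different values at adjacent
vertices.

\section{Background}

A \emph{non-associative algebra} \cite{Mad} is a boolean algebra with a
constant $1'$, a unary operation $\cv{}$ and a binary operation $\comp$, where
both operations preserve $0$ and binary joins in each argument, and
\begin{gather*}
1'\comp a=a=a\comp 1',\qquad \cv{\cv{a}}=a,\qquad
\cv{(a\comp b)}=\cv{b}\comp\cv{a},\\
(a\comp b)\cdot\cv{c}=0\iff(b\comp c)\cdot\cv{a}=0.
\end{gather*}

\begin{definition}[\cite{HJK}]
Let $\mathcal A$ be a non-associative algebra, and let
$\phi\colon\mathcal A\to\wp(D\times D)$ be an embedding of boolean algebras
that preserves converse and sends $1'$ to $\Id_D$. We call $\phi$ a
\emph{feeble representation} if $(a\comp b)^\phi\supseteq a^\phi\circ b^\phi$
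for all $a,b\in\mathcal A$, and a \emph{qualitative representation} if
\[
c^\phi\supseteq a^\phi\circ b^\phi\iff c\geq a\comp b
\qquad\text{for all }a,b,c\in\mathcal A.
\]
\end{definition}

\section{Atom Structures and Networks}

The \emph{atom structure} of a finite non-associative algebra is
$(X,E,\cv{},C)$, where $X$ is the set of atoms, $E$ is the set of atoms below
$1'$, converse is restricted to $X$, and
$C=\{(a,b,c)\in X^3:a\comp b\geq c\}$. By additivity we may identify the
algebra with $\wp(X)$, where $1'=E$, converse acts elementwise, and
\begin{equation}\label{eq:prod}
P\comp Q=\{c:(a,b,c)\in C\text{ for some }a\in P,\ b\in Q\}.
\end{equation}
A representation of the atom structure means a representation of this algebra.
The input to our decision problems is the quadruple $(X,E,\cv{},C)$, listed
explicitly. Whether a quadruple really is an atom structure can be tested in
polynomial time, since by additivity the axioms need only be checked on
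singletons.

\begin{definition}
A \emph{full network} over $(X,E,\cv{},C)$ is a surjection
$\lambda\colon D\times D\to X$, for some finite or infinite set $D$ of nodes,
such that for all $x,y\in D$
\[
\lambda(x,y)\in E\iff x=y,\qquad\qquad \lambda(y,x)=\cv{\lambda(x,y)}.
\]
We put $C(\lambda)=\{(\lambda(x,y),\lambda(y,z),\lambda(x,z)):x,y,z\in D\}$.
\end{definition}

\begin{lemma}\label{lem:lab}
A finite atom structure has a qualitative representation if and only if it has
a full network $\lambda$ with $C(\lambda)=C$. It has a feeble representation
if and only if it has a full network $\lambda$ with $C(\lambda)\subseteq C$.
\end{lemma}

\begin{proof}
As $X$ is finite, the boolean homomorphisms
$\phi\colon\wp(X)\to\wp(D\times D)$ are exactly the maps
$P\mapsto\lambda^{-1}(P)$ with $\lambda\colon D\times D\to X$. The three
conditions on a full network say, respectively, that $\phi$ is injective,
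sends $1'$ to $\Id_D$ and preserves converse. Let $P*Q$ be the product
\eqref{eq:prod} computed from $C(\lambda)$ instead of $C$. This is the image
of $P^\phi\circ Q^\phi$ under $\lambda$, so
$R^\phi\supseteq P^\phi\circ Q^\phi$ iff $R\supseteq P*Q$. Hence $\phi$ is
qualitative iff $P*Q=P\comp Q$ for all $P,Q$, that is, iff $C(\lambda)=C$.
Likewise $\phi$ is feeble iff $P*Q\subseteq P\comp Q$ for all $P,Q$, that is,
iff $C(\lambda)\subseteq C$.
\end{proof}

\begin{lemma}\label{lem:small}
Every full network $\lambda$ over a finite atom structure restricts to a full
network $\mu$ with at most $3|X|^3$ nodes and $C(\mu)=C(\lambda)$.
\end{lemma}

\begin{proof}
For each triple in $C(\lambda)$ keep nodes $x,y,z$ witnessing it. The
restriction is still surjective, because each atom $\lambda(x,y)$ occurs in
the triple witnessed by $x,y,y$.
\end{proof}

For hardness we need only atom structures of a special kind. Let $L$ be a
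non-empty finite set of \emph{labels}, with $1'\notin L$, and let $T$ be a set
of multisets $[a,b,c]$ of labels. Define $\alpha(L,T)=(X,E,\cv{},C)$ by taking
$X=L\cup\{1'\}$, $E=\{1'\}$ and $\cv{a}=a$ for all $a$, and letting $C$
consist of all orderings of the members of $T$ and of the multisets
$[1',a,a]$ for $a\in X$. This is the atom structure of a non-associative
algebra: the triples involving $1'$ give the identity law, and the other
axioms hold because converse is trivial and $C$ is closed under permuting
coordinates.

An \emph{$L$-graph} is a complete undirected graph $K$, possibly infinite, in
which each edge carries one label from $L$ and \emph{every label is used}. Let
$T(K)$ be the set of multisets of labels found on the triangles of $K$.

\begin{lemma}\label{lem:sym}
The atom structure $\alpha(L,T)$ has a qualitative representation if and only
if $T(K)=T$ for some $L$-graph $K$. It has a feeble representation if and only
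if $T(K)\subseteq T$ for some $L$-graph $K$.
\end{lemma}

\begin{proof}
A full network $\lambda$ over $\alpha(L,T)$ is just an $L$-graph $K$ with a
loop labelled $1'$ at each node. Triples of distinct nodes contribute to
$C(\lambda)$ the orderings of the members of $T(K)$. The other triples of
nodes contribute exactly the orderings of $[1',a,a]$ for $a\in X$. Now apply
Lemma~\ref{lem:lab}.
\end{proof}

\section{Qualitative Representation Problem}

\begin{theorem}\label{thm:qual}
Qualitative representability of finite atom structures is {\bf NP-complete}.
It remains so when the identity is an atom and all atoms are self-converse.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lab} and~\ref{lem:small}, it suffices to guess a map
$\lambda$ on at most $3|X|^3$ nodes and check that it is a full network with
$C(\lambda)=C$. So the problem is in {\bf NP}.

\medskip

For hardness, let $G$ be a finite simple graph with vertex set $V$. We may
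assume that $G$ has an edge $u_0v_0$ and an isolated vertex $w_0$, since
adding these as new components does not affect $3$-colourability. Take as
labels the disjoint union
\[
L=V\cup\Z_3\cup\{\sfe,\sfn,\sfq\}.
\]
Labels in $V$ are \emph{names}, labels in $\Z_3$ are \emph{colours}, and
labels of either kind are \emph{values}. For distinct $u,v\in V$ let
$\ep(u,v)$ be $\sfe$ if $u,v$ are adjacent and $\sfn$ if they are not. Let
$T$ consist of the following multisets.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{rll}
\text{(I)}&[\sfq,\sfq,\sfq],&\\
\text{(II)}&[\sfq,i,a]&\text{for each colour $i$ and value $a\neq i$,}\\
\text{(III)}&[\ep(u,v),u,v]&\text{for distinct $u,v\in V$,}\\
\text{(IV)}&[\sfe,i,j],\ [\sfn,i,j],\ [\sfn,i,i]\quad
  &\text{for distinct colours $i,j$,}\\
\text{(V)}&[\ep(u,v),\ep(v,w),\ep(u,w)]\quad&\text{for distinct $u,v,w\in V$.}
\end{array}
\]
The reduction sends $G$ to $\alpha(L,T)$, which has $|V|+7$ atoms and is
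computable in polynomial time. By Lemma~\ref{lem:sym}, the following two
claims establish its correctness.

\medskip\noindent
\emph{Claim 1. If $G$ is $3$-colourable, then $T(K)=T$ for some
$L$-graph $K$.}

\smallskip
Let $f$ be a $3$-colouring. As $w_0$ is isolated, we may suppose that
$f(w_0)=f(u_0)$. The nodes of $K$ are the vertices of $G$ and four further
nodes, the functions
\[
\mathrm{id}_V,\quad f,\quad f+1,\quad f+2.
\]
Join two vertices $u,v$ by $\ep(u,v)$, join two functions by $\sfq$, and join
a function $h$ to a vertex $v$ by $h(v)$. Every label is used. There are five
kinds of triangle, and each yields exactly one line of the list.
\begin{itemize}
\item Three functions yield (I).
\item Two functions and a vertex yield (II), since the four functions take the
values $v,0,1,2$ at $v$, in some order.
\item The function $\mathrm{id}_V$ and two vertices yield (III).
\item A shift $f+k$ and two vertices yield (IV). Indeed, $[\sfe,i,i]$ cannot
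occur because $f+k$ is a $3$-colouring. The translates of a two-element subset
of $\Z_3$ are all the two-element subsets, so as $k$ varies the pairs
$u_0v_0$, $w_0v_0$ and $w_0u_0$ give every $[\sfe,i,j]$, $[\sfn,i,j]$ and
$[\sfn,i,i]$, respectively.
\item Three vertices yield (V).
\end{itemize}

\medskip\noindent
\emph{Claim 2. If $T(K)\subseteq T$ for some $L$-graph $K$, then $G$ is
$3$-colourable.}

\smallskip
Write $\lambda$ for the labelling of $K$. Fix a node $z$ and divide the nodes
into two parts: those joined to $z$ by a value, and the rest (including $z$).
Every triangle has values on exactly zero or two of its sides. Applying this
to the triangles through $z$, we see that an edge carries a value iff it runs
between the parts.

A triangle within a part is therefore of type (I) or (V). So if one edge
within a part is labelled $\sfq$, then so are the edges of that part which
meet it, and hence so are all edges of that part. Both $\sfq$ and $\sfe$ are
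used, so one part $A$ has all its edges labelled $\sfq$, and the other part
$B$ is non-empty and has all its edges labelled $\sfe$ or $\sfn$.

A triangle with one node in $A$ and two in $B$ is of type (III) or (IV). Thus
each node of $A$ is joined to $B$ either by names only or by colours only. A
triangle with two nodes in $A$ and one in $B$ is of type (II), so at most one
node of $A$ uses names. Since all labels are used, there is a node $r\in A$
that uses \emph{every} name, and a node $s\in A$ that uses colours.

For each $v\in V$ choose $x_v\in B$ with $\lambda(r,x_v)=v$, and put
$f(v)=\lambda(s,x_v)\in\Z_3$. Suppose $u,v$ are adjacent in $G$. The triangle
$r,x_u,x_v$ is of type (III), so $\lambda(x_u,x_v)=\sfe$. The triangle
$s,x_u,x_v$ is of type (IV), so $f(u)\neq f(v)$. Hence $f$ is a $3$-colouring.
\end{proof}

\section{Feeble representations}

Claim~2 assumed only an inclusion, so no further construction is needed.

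\begin{theorem}\label{thm:feeble}
Feeble representability of finite atom structures is {\bf NP-complete}. It
remains so when the identity is an atom and all atoms are self-converse.
\end{theorem}

\begin{proof}
For membership in {\bf NP}, guess a full network as before and test
$C(\lambda)\subseteq C$. For hardness, Claims~1 and~2 and Lemma~\ref{lem:sym}
show that $\alpha(L,T)$ has a feeble representation iff $G$ is
$3$-colourable.
\end{proof}

\section{Conclusion}

The atom structure attached to $G$ has a qualitative representation if $G$ is
$3$-colourable, and not even a feeble one otherwise. So membership is
{\bf NP-hard} for every class of finite atom structures that contains the
qualitatively representable ones and is contained in the feebly representable
ones. The algebras used are not associative, since
$\sfq\comp(\sfq\comp\sfe)=0$ while $(\sfq\comp\sfq)\comp\sfe\geq\sfe$, and we
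make no claim about hardness when the input is required to be associative.

\end{document}
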